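# PRECONDITIONING AVERAGED STOCHASTIC APPROXIMATION BY ITS OWN ONLINE BOOTSTRAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The replicas of an online multiplier bootstrap estimate the limiting covariance of a Polyak-Ruppert average. In a well-specified model, that covariance is proportional to the inverse Hessian. We ask what happens when the replica covariance is fed back as the preconditioner. This requires no Hessians or secants, but it puts the preconditioner on the stabilization boundary that existing theory excludes. We show that the estimator keeps its sandwich limit, while the replicas acquire a first-order drift whose effect can be solved exactly. With $B$ replicas in dimension $d$, under the information identity, their Gram matrix is asymptotically Wishart with $B-d-1$ degrees of freedom if $B\ge 2d+1$, and asymptotically singular if $B\le 2d$. Without the information identity, we find the exact replica count that prevents degeneracy. From that count on, each contrast has a Student limit with explicit fractional degrees of freedom. The usual intervals undercover, and correcting the degrees of freedom or holding out replicas restores exact limiting coverage. Feedback through a scalar step size can also add degrees of freedom, so that one replica supplies arbitrarily many.

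## 1 INTRODUCTION

Let $\theta_\star\in\mathbb R^d$ minimize a risk with gradient $g(\theta)=\mathbb E\,G(\theta,Z)$. Write $A$ for the Hessian and $Q$ for the score covariance at $\theta_\star$. The average of the stochastic approximation iterates typically satisfies

$$\sqrt n(\bar\theta_n-\theta_\star)\Longrightarrow N(0,V),\qquad V=A^{-1}QA^{-1}\tag{1}$$

(Polyak & Juditsky, 1992). The online bootstrap runs $B$ randomly weighted replicas on the same stream (Fang et al., 2018). Their scaled differences $T_n^{(b)}=\sqrt n(\bar\theta_n^{(b)}-\bar\theta_n)$ behave like independent copies of the error. Their second moment $\widehat V_n$ therefore gives Student intervals with $B$ degrees of freedom (Lam & Wang, 2026).

Anonymous (2026) extends this method to dynamic preconditioning and shows that all paths may share one preconditioner. That procedure pays for second-order information twice: Hessian or secant evaluations build the preconditioner, and replica evaluations build $\widehat V_n$. Yet under the information identity $Q=\sigma^2A$, the matrix $V=\sigma^2A^{-1}$ is already a Newton preconditioner. *Can the bootstrap precondition the algorithm that it resamples?*

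With steps of order $t^{-\alpha}$, the available theory needs preconditioner increments of order $t^{-\beta}$ with $\beta>(1+\alpha)/2$ (An & Huo, 2026; Anonymous, 2026). An iterate lies about $t^{-\alpha/2}$ from the target, so one update moves $T_t^{(b)}$ by about $t^{-(1+\alpha)/2}$. Bootstrap feedback thus lies on the excluded boundary for every $\alpha$.

We compute the term that survives there. It is a nonlinear drift in each replica, but its contribution to the unnormalized Gram matrix $tB\widehat V_t$ is constant. That matrix grows at rate

$$\Gamma=(B-1)V-\tau A^{-1},\qquad \tau=\operatorname{tr}(A^{-1}Q),\tag{2}$$

instead of $BV$. Under the information identity, $\Gamma=(B-d-1)V$.

There are three contributions.

(i) For a shared preconditioner that depends smoothly on the replicas, we give almost-sure expansions of all the averages. The estimator and any held-out replicas keep their usual influence functions, and the other replicas acquire an explicit drift. Convergence and path rates are proved rather than assumed, and nonsmooth scores are allowed.

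(ii) For covariance feedback, we give a necessary and sufficient condition on $B$ for nondegeneracy. Under that condition we identify the limit law of $\widehat V_n$ and the resulting exact calibrations.

(iii) Scaling the step size by the $p$th power of a contrast's bootstrap variance changes its degrees of freedom from $B$ to $B-2p$. This holds for every real $p<B/2$ and needs no information identity.

### 1.1 Related work

Limit theory for conditioned SGD and stochastic Newton methods usually uses a convergent preconditioner (Leluc & Portier, 2023; Boyer & Godichon-Baggioni, 2023). An & Huo (2026) replace convergence by the increment condition above, and we use their summation-by-parts identity. Their sharpness example prescribes the matrix and error sequences separately. Anonymous (2026) proves bootstrap validity above the threshold and remarks that a remainder may survive at it. Here the boundary arises in a coupled algorithm, and the remainder survives only in the replicas. Our calibrations modify those of the cheap bootstrap (Lam, 2022; Lam & Wang, 2026).

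Preconditioning by an ensemble covariance is established in sampling. Leimkuhler et al. (2018) exclude a particle from its own preconditioner. Garbuno-Inigo et al. (2020) instead add a correction proportional to $d+1$ to preserve the target law, and the same derivative of an empirical covariance produces our $d+1$. Those samplers use current positions and independent injected noise. Our matrix uses time averages of paths that share their data.

The drift is a discrete analogue of the noise-induced drift in the Smoluchowski-Kramers limit. We take its evaluation through a Lyapunov equation from Hottovy et al. (2015). Their theorem concerns continuous-time systems with smooth coefficients on a compact set, whereas our limit starts at a singularity of the drift.

The limit is a Wishart process (Bru, 1991) in the general form of Cuchiero et al. (2011). They identified the admissibility condition $\Gamma\succeq(d-1)V$, using the determinant as a test function. Graczyk et al. (2018) study such processes through symmetric polynomials. We use both devices. What is new here is that bootstrap feedback produces this process, with the drift (2), and what that implies for inference.

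Section 2 gives the procedures, Section 3 the results, and Section 4 some limiting coverage probabilities. Section 5 concludes. Appendix A collects the tools and Appendix B the proofs.

## 2 METHODOLOGY

### 2.1 Driving and passive replicas

The observations $Z_t$ are i.i.d. There are $B\ge1$ *driving* replicas, indexed by $b=1,\dots,B$, which determine the preconditioner. There may also be finitely many *passive* replicas, indexed by $b>B$, which do not.

The multipliers $W_t^{(b)}$, $b\ge1$, are i.i.d. and independent of the data, with mean one, variance one and finite fourth moment. The original path $\theta_t=\theta_t^{(0)}$ has $W_t^{(0)}=1$. From a common deterministic starting point, every path follows

$$\theta_t^{(b)}=\theta_{t-1}^{(b)}-\eta_tP_tW_t^{(b)}G(\theta_{t-1}^{(b)},Z_t),\qquad \eta_t=\eta_0t^{-\alpha},\quad \eta_0>0,\quad \tfrac12<\alpha<1.\tag{3}$$

Bars denote averages over iterations $1,\dots,t$. Let $T_t$ be the $d\times B$ matrix with columns $T_t^{(1)},\dots,T_t^{(B)}$, let $T_0=0$, and put $\widehat V_t=B^{-1}T_tT_t^{\mathsf T}$. All probabilities refer to the joint law of data and multipliers.

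### 2.2 Feedback rules

A feedback rule sets $P_{t+1}=\mathcal H_t(T_t)^{-1}$, where $\mathcal H_t$ is a deterministic map into the symmetric positive-definite matrices. Our two rules use the regularized inverse

$$h_t(X)=(X+\ell_tI)^{-1}+\ell_tI,\qquad \ell_t=\ell_0/\log(e+t),\quad \ell_0>0.$$

*Covariance feedback* is

$$P_{t+1}=h_t(\widehat V_t)^{-1}.\tag{4}$$

This is $\widehat V_t$ with a vanishing floor and a diverging cap on its eigenvalues.

For a contrast $a\ne0$, a fixed matrix $P_\circ\succ0$ and a real exponent $p$, *scalar feedback* is

$$P_{t+1}=h_t(a^{\mathsf T}\widehat V_ta)^{-p}P_\circ.\tag{5}$$

Apart from regularization, it multiplies the step size by $(a^{\mathsf T}\widehat V_ta)^p$.

### 2.3 Online inference and implementation

For error probability $\zeta$ and real $\nu>0$, consider the interval

$$a^{\mathsf T}\bar\theta_n\ \pm\ t_{\nu,1-\zeta/2}\Big[\frac1\nu\sum_{b=1}^B\{a^{\mathsf T}(\bar\theta_n^{(b)}-\bar\theta_n)\}^2\Big]^{1/2},\tag{6}$$

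where $t_{\nu,1-\zeta/2}$ is a Student quantile. The usual choice is $\nu=B$.

Without passive replicas, rule (4) uses $B+1$ score evaluations and $O(Bd^2+d^3)$ arithmetic per step, with $O(Bd+d^2)$ memory. It makes no oracle calls beyond those of the unpreconditioned bootstrap.

## 3 THEORETICAL RESULTS

Write $\psi_t=G(\theta_\star,Z_t)$ and $Q=\mathbb E\psi_t\psi_t^{\mathsf T}$.

**Assumption 3.1.** *The mean score $g=\nabla f$ is the globally Lipschitz gradient of a convex function. The matrices $A$ and $Q$ are symmetric positive definite. For some $\chi>0$ and $\kappa\in(0,1]$ with $\alpha(1+\kappa)>1$, as $e\to0$,*

$$g(\theta_\star+e)=Ae+O(\|e\|^{1+\kappa}),\qquad \mathbb E\|G(\theta_\star+e,Z)-G(\theta_\star,Z)\|^2=O(\|e\|^\chi).$$

*Moreover, $\mathbb E\|G(\theta,Z)\|^2\le C\{1+f(\theta)-f(\theta_\star)\}$ for all $\theta$, and $\mathbb E\|G(\theta,Z)\|^4$ is bounded on compact sets.*

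Given enough moments and nonsingular $A$ and $Q$, this covers least squares, logistic regression, and quantile regression with a bounded Lipschitz conditional density. In these models $Q$ is proportional to $A$ under, respectively, homoskedasticity, correct specification, and errors independent of the covariates.

**Assumption 3.2.** *Each $\mathcal H_t$ is twice continuously differentiable. There is a deterministic sequence $1\le\omega_t=t^{o(1)}$ that bounds, uniformly in $T$, the norms of*

$$\mathcal H_t,\quad \mathcal H_t^{-1},\quad \partial\mathcal H_t,\quad \partial^2\mathcal H_t,\quad t(\mathcal H_t-\mathcal H_{t-1}),\quad t(\partial\mathcal H_t-\partial\mathcal H_{t-1}).$$

Both rules satisfy this assumption. Put $D=B^{-1}TT^{\mathsf T}+\ell I$. The required derivatives of $D^{-1}$ in $(T,\ell)$ are built from $D^{-1}$, $D^{-1}T$ and $T^{\mathsf T}D^{-1}T$, whose norms are at most $\ell^{-1}$, $(B/\ell)^{1/2}$ and $B$. Also $\ell_t-\ell_{t-1}=O(t^{-1})$. For (5), apply the same argument to the row $a^{\mathsf T}T$, and use $\ell_t\le h_t\le\ell_t+\ell_t^{-1}$.

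**General feedback.** For $P\succ0$, let $\Sigma(P)$ solve

$$PA\Sigma+\Sigma AP=PQP.$$

Let $\mathbf e_j$ denote the $j$th coordinate vector.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, there is $c>0$ such that, almost surely,*

$$\sqrt n(\bar\theta_n-\theta_\star)=-A^{-1}\frac1{\sqrt n}\sum_{t=1}^n\psi_t+O(n^{-c}),\tag{7}$$

$$T_n^{(b)}=-A^{-1}\frac1{\sqrt n}\sum_{t=1}^n(W_t^{(b)}-1)\psi_t+\frac1{\sqrt n}\sum_{t=1}^n\frac{\mu_t^{(b)}}{\sqrt t}+O(n^{-c}).\tag{8}$$

*For a passive replica, $\mu_t^{(b)}=0$. For a driving replica,*

$$\mu_t^{(b)}=A^{-1}\sum_{j=1}^d\frac{\partial\mathcal H_t}{\partial T_{jb}}(T_t)\,\Sigma(P_{t+1})\,\mathbf e_j.\tag{9}$$

*In particular, the scaled estimation error and the passive differences converge jointly to independent $N(0,V)$ vectors.*

Thus (1) holds for every $B$, and passive replicas keep their usual Student and $F$ calibrations. The preconditioner's increment is nearly linear in the current driving differences. Each driving difference is correlated with its own contribution to that increment. It is asymptotically uncorrelated with the estimation error and with every other difference.

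**Covariance feedback.** Define

$$B_\star=d+\frac{\operatorname{tr}(A^{-1}Q)}{\lambda_{\min}(A^{-1}Q)}.$$

Then $B_\star\ge2d$, with equality exactly when $Q$ is proportional to $A$.

**Theorem 3.4.** *Under Assumption 3.1 and rule (4), $\widehat V_n$ is bounded in probability, and the following dichotomy holds.*

*(a) If $B\ge\max(B_\star,2d+1)$, then*

$$\big(\sqrt n(\bar\theta_n-\theta_\star),\ B\widehat V_n\big)\Longrightarrow(U,Y).$$

*Here $U\sim N(0,V)$ is independent of $Y$, the matrix $Y$ is almost surely positive definite, and, with $\Gamma$ as in (2),*

$$\mathbb E\,e^{-\operatorname{tr}(\Theta Y)}=\exp\Big\{-\int_0^1\operatorname{tr}\big[\Gamma(I+2s\Theta V)^{-1}\Theta\big]\,ds\Big\},\qquad\Theta\succeq0.\tag{10}$$

*(b) Otherwise,*

$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\mathbb P\{\lambda_{\min}(\widehat V_n)<\delta\}>0.\tag{11}$$

*If $(B-d)Q\preceq\tau A$, then in fact $\lambda_{\min}(\widehat V_n)\to0$ in probability.*

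The drift (9) depends on the current preconditioner through $N=P^{-1}\Sigma(P)$. The Gram matrix sees only $A^{-1}N+N^{\mathsf T}A^{-1}$ and $\operatorname{tr}N$, and the Lyapunov equation fixes both regardless of $P$. This is why the limit is explicit even when $A$, $Q$ and $P$ do not commute.

**Corollary 3.5.** *In case (a), the interval (6) has limiting coverage $1-\zeta$ when $\nu$ equals*

$$\nu_a=B-1-\operatorname{tr}(A^{-1}Q)\,\frac{a^{\mathsf T}A^{-1}a}{a^{\mathsf T}Va}.\tag{12}$$

*With $\nu=B$, its limiting coverage is strictly below $1-\zeta$ for every $a\neq0$.*

**Corollary 3.6.** *Under Assumption 3.1 and rule (4), suppose $Q=\sigma^2A$.*

*If $B\le2d$, then $\lambda_{\min}(\widehat V_n)\to0$ in probability.*

*If $B\ge2d+1$, then $Y$ is Wishart with scale $V$ and $\nu=B-d-1$ degrees of freedom, and (6) is asymptotically exact with this $\nu$. For any $q\times d$ matrix $L$ of rank $q$,*

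$$n(\bar\theta_n-\theta_\star)^{\mathsf T}L^{\mathsf T}(BL\widehat V_nL^{\mathsf T})^{-1}L(\bar\theta_n-\theta_\star)\Longrightarrow\frac{q}{\nu-q+1}F_{q,\nu-q+1}.$$

*Moreover, $B\sigma^{-2}A^{1/2}P_nA^{1/2}$ converges to the standard Wishart law with $\nu$ degrees of freedom.*

The last statement says that the preconditioned Hessian has a limiting condition number whose law does not depend on $A$. The inferential price is exactly $d+1$ replicas. Without the information identity, (12) involves unknown matrices, and passive replicas give a feasible alternative.

**Scalar feedback.**

**Theorem 3.7.** *Under Assumption 3.1 and rule (5), put $v=a^{\mathsf T}Va$. If $B>2p$, then*

$$\big(\sqrt n(\bar\theta_n-\theta_\star),\ Ba^{\mathsf T}\widehat V_na\big)\Longrightarrow(U,\ v\chi^2_{B-2p}),$$

*with independent components and $U\sim N(0,V)$. Hence (6) is asymptotically exact with $\nu=B-2p$. If $B\le2p$, then $a^{\mathsf T}\widehat V_na\to0$ in probability.*

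A negative exponent shrinks the step when the replicas disagree, and this adds degrees of freedom. For example, $B=1$ and $p=-2$ give an asymptotically exact $t_5$ interval. Its 95% critical value is $2.57$, against $12.71$ for one ordinary replica. This is compatible with known theory, since a full trajectory already permits consistent covariance estimation (Zhu et al., 2023). Feedback moves some of that information into the replica's terminal average.

## 4 NUMERICAL ILLUSTRATION

Table 1 evaluates Corollary 3.6 at $B=20$. Its entries are limits computed from beta distribution functions, not simulation results. The uncorrected interval compares $\chi_1^2/\chi^2_{B-d-1}$ with a quantile of $\chi_1^2/\chi^2_B$. The uncorrected full ellipsoid compares $\chi_d^2/\chi^2_{B-2d}$ with a quantile of $\chi_d^2/\chi^2_{B-d+1}$. Numerator and denominator are independent in each ratio.

Table 1: Limiting coverage of uncorrected nominal 95% procedures under covariance feedback, with $Q\propto A$ and $B=20$.

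| $d$ | 1 | 3 | 5 | 7 | 9 |
|---|---|---|---|---|---|
| Degrees of freedom | 18 | 16 | 14 | 12 | 10 |
| Scalar interval | 0.937 | 0.919 | 0.897 | 0.868 | 0.829 |
| Full ellipsoid | 0.937 | 0.894 | 0.796 | 0.574 | 0.173 |

The corrected procedures have limiting coverage $0.95$ in every column. At $d=10$, the replica covariance becomes singular.

## 5 CONCLUDING REMARKS

An online bootstrap can supply its own algorithm's preconditioner without changing the estimator's first-order law. The replicas that supply it must be recalibrated. Under the information identity, recalibration replaces $B$ by $B-d-1$, and $2d+1$ replicas are necessary and sufficient for a nonsingular limit.

These results are asymptotic, with $d$, $B$ and $p$ fixed. They do not establish a finite-sample speedup, and convergence may be slow near the threshold or for large $|p|$. We have not treated momentum or identified the law of the degenerate limits.

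## A TOOLS

Assumptions 3.1 and 3.2 hold throughout. Let $\mathbb E_t$ denote expectation given the data and multipliers through time $t$. Constants $C,c>0$ may change between lines.

Write $y_t=\tilde O(t^r)$ if, almost surely, $\|y_t\|=O(t^{r+\delta})$ for every $\delta>0$. Write $y_t\ll t^r$ if $y_t=\tilde O(t^{r-c})$ for a deterministic $c>0$.

Put $x_t^0=\theta_t-\theta_\star$ and $\psi_t^0=\psi_t$. For $b\ge1$, put $x_t^b=\theta_t^{(b)}-\theta_t$ and $\psi_t^b=(W_t^{(b)}-1)\psi_t$. Then

$$\mathbb E\,\psi_t^b(\psi_t^{b'})^{\mathsf T}=\mathbf 1_{b=b'}Q.\tag{13}$$

Because the preconditioner is shared, (3) gives

$$x_t^b=x_{t-1}^b-\eta_tP_t(Ax_{t-1}^b+r_t^b+\varepsilon_t^b).\tag{14}$$

Here $Ax_{t-1}^b+r_t^b$ is the conditional mean of the score for $b=0$, or of the replica's weighted score minus the original score for $b\ge1$. The centered part is $\varepsilon_t^b$.

**Lemma A.1.** *Let $m_t$ be adapted, with finite conditional second moments and $\mathbb E_{t-1}m_t=0$. If $\mathbb E_{t-1}\|m_t\|^2=\tilde O(t^r)$ with $r>-1$, then $\sum_{t\le n}m_t=\tilde O(n^{(1+r)/2})$.*

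**Lemma A.2.** *For every path $b$,*

$$x_t^b=\tilde O(t^{-\alpha/2}),\quad r_t^b=\tilde O(t^{-\alpha(1+\kappa)/2}),\quad \mathbb E_{t-1}\|\varepsilon_t^b-\psi_t^b\|^2\ll1,\quad \mathbb E_{t-1}\|\varepsilon_t^b\|^4=\tilde O(1).$$

**Lemma A.3.** *For $P\succ0$, let $\mathcal L_PX=PAX+XAP$ and $N=P^{-1}\Sigma(P)$. With $C$ independent of $P$,*

$$\|\mathcal L_P^{-1}\|\le C\|P^{-1}\|,\qquad \|N\|\le C,\qquad A^{-1}N+N^{\mathsf T}A^{-1}=V,\qquad \operatorname{tr}N=\tau/2.$$

**Lemma A.4.** *Suppose $P_{t+1}-P_t=\tilde O(t^{-(1+\alpha)/2})$. Let $K_t:\mathbb R^{d\times d}\to\mathbb R^d$ be adapted linear maps with $K_t=\tilde O(t^{-1/2})$ and $K_t-K_{t-1}=\tilde O(t^{-1-\alpha/2})$. Then*

$$\sum_{t\le n}K_t\big[\eta_{t+1}^{-1}x_t^b(x_t^{b'})^{\mathsf T}-\mathbf 1_{b=b'}\Sigma(P_{t+1})\big]\ll n^{1/2}.$$

**Lemma A.5.** *Put $S_t=\sqrt t\,T_t$, $\xi_t=-A^{-1}(\psi_t^1,\dots,\psi_t^B)$ and $\mu_t=(\mu_t^{(1)},\dots,\mu_t^{(B)})$. With $\Gamma_t=BV+\mu_tT_t^{\mathsf T}+T_t\mu_t^{\mathsf T}$,*

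$$S_nS_n^{\mathsf T}-\sum_{t<n}(S_t\xi_{t+1}^{\mathsf T}+\xi_{t+1}S_t^{\mathsf T})-\sum_{t<n}\Gamma_t\ll n.$$

The last tool is a standard fact about square-root diffusions.

**Lemma A.6.** *Let $y\ge0$ satisfy $dy=\beta\,ds+dm$, where $m$ is a continuous local martingale and $d\langle m\rangle\le\gamma y\,ds$. If $\beta$ and $\gamma$ are locally bounded, then almost surely $\beta(s)=0$ for almost every $s$ with $y(s)=0$.*

## B PROOFS

**Proof of Lemma A.1.** For $\delta>0$, the series $\sum_tt^{-(1+r)/2-\delta}m_t$ has finite predictable quadratic variation. It therefore converges almost surely. Apply Kronecker's lemma. □

**Proof of Lemma A.2.** We use the theorem of Robbins & Siegmund (1971) in the following form. Suppose a nonnegative adapted sequence satisfies $\mathbb E_{t-1}y_t\le(1+a_t)y_{t-1}+a_t-z_t$, where $a_t\ge0$ is deterministic and summable and $z_t\ge0$ is predictable. Then $y_t$ converges and $\sum z_t<\infty$ almost surely.

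Fix a path and drop its index. Put $F_t=f(\theta_t)-f(\theta_\star)$, $g_t=g(\theta_{t-1})$, $G_t=W_tG(\theta_{t-1},Z_t)$ and $\omega=\omega_{t-1}$. Since $g$ is Lipschitz,

$$|F_t-F_{t-1}+\eta_tg_t^{\mathsf T}P_tG_t|\le C\eta_t^2\omega^2\|G_t\|^2.\tag{15}$$

*Step 1: convergence.* Taking conditional expectations gives

$$\mathbb E_{t-1}F_t\le F_{t-1}-\eta_t\omega^{-1}\|g_t\|^2+C\eta_t^2\omega^2(1+F_{t-1}).$$

Hence $F_t$ converges and $\liminf\|g_t\|=0$. By convexity and $A\succ0$, both $\|g\|$ and $f-f(\theta_\star)$ are bounded away from zero outside any neighborhood of $\theta_\star$. Thus $F_t\to0$ and $\theta_t\to\theta_\star$.

*Step 2: rate.* Choose a ball $\mathcal N$ about $\theta_\star$ on which $f-f(\theta_\star)\asymp\|\theta-\theta_\star\|^2\asymp\|g\|^2$. Let $I_t$ be the indicator that $\theta_{t-1}\in\mathcal N$ and $\|G_t\|\le\eta_t^{-1/2}$. The fourth-moment bound, $\sum\eta_t^2<\infty$ and Step 1 show that $I_t=1$ eventually.

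Put $\Delta=I_t(F_t-F_{t-1})$ and $F=F_{t-1}$. On $\{\theta_{t-1}\in\mathcal N\}$, truncation changes the conditional mean of $G_t$ by $O(\eta_t^{3/2})$. On that event, (15) also gives

$$|\Delta|\le C\omega^2I_t\,\eta_t\|G_t\|\,(F+\eta_t)^{1/2}.$$

Therefore, for $j\ge2$,

$$\mathbb E_{t-1}\Delta\le-c\eta_t\omega^{-1}F+C\omega^2\eta_t^2,\qquad \mathbb E_{t-1}|\Delta|^j\le C_j\omega^{2j}\eta_t^{1+j/2}(F+\eta_t)^{j/2}.$$

Fix an integer $k\ge2$ and expand the right side of $I_tF_t^k\le(F+\Delta)^k$. Apart from $F^k$ and the negative drift, the terms have conditional mean at most $C\omega^{2k}\eta_t(\eta_tF^{k-1}+\eta_t^k)$. By Young's inequality, for some $K=K(k)$ and all large $t$,

$$\mathbb E_{t-1}(I_tF_t^k)\le(1-c\eta_t/\omega)F_{t-1}^k+C\omega^K\eta_t^{k+1}.$$

This also holds when $\theta_{t-1}\notin\mathcal N$, since the left side is then zero.

Now $t\eta_t/\omega\to\infty$ and $\sum t^{k\alpha-1}\omega^K\eta_t^{k+1}<\infty$. Robbins-Siegmund thus shows that $t^{k\alpha-1}F_t^k\prod_{s=m}^tI_s$ converges for every large $m$. Hence $F_t=O(t^{-\alpha+1/k})$ almost surely.

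Since $k$ is arbitrary, every path is within $\tilde O(t^{-\alpha/2})$ of $\theta_\star$. The remaining bounds follow by substitution into Assumption 3.1. □

**Proof of Lemma A.3.** Put $\tilde P=A^{1/2}PA^{1/2}$ and $\tilde Q=A^{-1/2}QA^{-1/2}$. The substitution $\tilde X=A^{1/2}XA^{1/2}$ turns $\mathcal L_P$ into $\tilde X\mapsto\tilde P\tilde X+\tilde X\tilde P$, which gives the first bound.

In an eigenbasis of $\tilde P$ with eigenvalues $p_i$, the matrix $A^{-1/2}NA^{1/2}$ has entries $p_j\tilde Q_{ij}/(p_i+p_j)$. This gives the second bound.

Multiplying the Lyapunov equation by $P^{-1}$ on both sides gives $AN^{\mathsf T}+NA=Q$. Multiplying this by $A^{-1}$ on both sides gives the third claim. Multiplying it by $A^{-1}$ on one side and taking traces gives the fourth. □

**Proof of Lemma A.4.** Put $X_t=x_t^b(x_t^{b'})^{\mathsf T}=\tilde O(t^{-\alpha})$ and $\mathcal L_t=\mathcal L_{P_{t+1}}$. Multiply the two recursions (14). By (13) and Lemma A.2,

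$$X_{t+1}-X_t=-\eta_{t+1}\mathcal L_tX_t+\eta_{t+1}^2(\mathbf 1_{b=b'}P_{t+1}QP_{t+1}+\rho_t)+m_{t+1},$$

where $\mathbb E_tm_{t+1}=0$ and $\mathbb E_t\|m_{t+1}\|^2=\tilde O(t^{-3\alpha})$.

The term $\rho_t$ has two sources. One is the deviation of the conditional second moment of the scores from (13), which is $\ll1$. The other consists of products of size $\eta^{-1}\|r\|\|x\|=\tilde O(t^{-\alpha\kappa/2})$. Thus $\rho_t\ll1$.

Put $\Phi_t=\eta_{t+1}^{-2}K_t\mathcal L_t^{-1}$. The summand in the lemma equals

$$-\Phi_t(X_{t+1}-X_t)+\Phi_tm_{t+1}+K_t\mathcal L_t^{-1}\rho_t.$$

Lemma A.3 and the resolvent identity give

$$\Phi_t=\tilde O(t^{2\alpha-1/2}),\qquad \Phi_t-\Phi_{t-1}=\tilde O(t^{3\alpha/2-1}).$$

Summation by parts bounds the first sum by $\tilde O(n^{\alpha-1/2})+\tilde O(n^{\alpha/2})$. The second has conditional variances $\tilde O(t^{\alpha-1})$, so it is $\tilde O(n^{\alpha/2})$ by Lemma A.1. The third is $\ll n^{1/2}$. Since $\alpha<1$, all three are $\ll n^{1/2}$. □

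**Proof of Theorem 3.3.** Write $H_t=\mathcal H_t(T_t)=P_{t+1}^{-1}$.

*Step 1: summation by parts.* By (14),

$$Ax_{t-1}^b=\eta_t^{-1}H_{t-1}(x_{t-1}^b-x_t^b)-r_t^b-\varepsilon_t^b.$$

Sum this identity by parts. The boundary terms and the increments of $\eta_t^{-1}$ contribute $\tilde O(n^{\alpha/2})$. The sums of $r_t^b$ and of $\varepsilon_t^b-\psi_t^b$ are $\ll n^{1/2}$, by Lemmas A.1 and A.2 and $\alpha(1+\kappa)>1$. Therefore

$$A\sum_{t\le n}x_t^b+\sum_{t\le n}\psi_t^b-\sum_{t\le n}\eta_{t+1}^{-1}(H_t-H_{t-1})x_t^b\ll n^{1/2}.\tag{16}$$

*Step 2: size of the increments.* Lemma A.2 gives the crude bound $T_t=\tilde O(t^{(1-\alpha)/2})$. Also

$$T_t-T_{t-1}=t^{-1/2}(x_t^1,\dots,x_t^B)+O(\|T_{t-1}\|/t).\tag{17}$$

By Assumption 3.2, the increments of $T_t$, $H_t$, $P_t$ and $\partial\mathcal H_t(T_t)$ are therefore all $\tilde O(t^{-(1+\alpha)/2})$. The terms of the last sum in (16) are then $\tilde O(t^{-1/2})$. So (16) improves the crude bound to $T_t=\tilde O(1)$.

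*Step 3: the surviving term.* Taylor's formula and (17) now give

$$H_t-H_{t-1}=t^{-1/2}\sum_{b'=1}^B\sum_{j=1}^d\frac{\partial\mathcal H_t}{\partial T_{jb'}}(T_t)\,(x_t^{b'})_j+\tilde O(t^{-1}).$$

The remainder contributes $\tilde O(n^{\alpha/2})$ to (16). For each $(j,b')$, apply Lemma A.4 with

$$K_t[X]=t^{-1/2}\frac{\partial\mathcal H_t}{\partial T_{jb'}}(T_t)\,X\mathbf e_j.$$

Only $b'=b$ survives, and there is no such term for the original path or a passive replica. This proves (7) to (9). The joint Gaussian limit follows from (13) and the i.i.d. central limit theorem. □

**Proof of Lemma A.5.** Put

$$\tilde S_n=\sum_{t\le n}\xi_t+\sum_{1\le t<n}t^{-1/2}\mu_t.$$

We have $\mu_t=\tilde O(1)$ and $\tilde S_n=\tilde O(n^{1/2})$. By (8), $S_n-\tilde S_n\ll n^{1/2}$. Hence $S_nS_n^{\mathsf T}-\tilde S_n\tilde S_n^{\mathsf T}\ll n$.

Expand $\tilde S_{t+1}\tilde S_{t+1}^{\mathsf T}-\tilde S_t\tilde S_t^{\mathsf T}$. The outer product of the increment has conditional mean $BV+\tilde O(t^{-1})$ and conditional variance $\tilde O(1)$. These products therefore sum to $nBV+\tilde O(n^{1/2})$.

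In the cross terms, replace $\tilde S_t$ by $S_t$. For the terms containing $\xi_{t+1}$, the total error is $\ll n$ by Lemma A.1. For those containing $t^{-1/2}\mu_t$, each error is $\ll1$. □

**Proof of Lemma A.6.** Apply Itô's formula to $\delta(1-e^{-y/\delta})$, which lies in $[0,\delta]$, and let $\delta\downarrow0$. The stochastic integral has quadratic variation at most $\delta\int\gamma\,ds$, so it tends to zero. The second-order term is bounded by $\int\gamma(y/\delta)e^{-y/\delta}ds$, which tends to zero by dominated convergence. What remains is $\int_0^s\beta\mathbf 1_{y=0}\,dr=0$ for all $s$. □

**Proof of Theorem 3.4.** Put

$$\Gamma_+=\Gamma-(d-1)V=A^{-1}\{(B-d)Q-\tau A\}A^{-1}.$$

The condition in (a) says exactly that $\Gamma_+\succeq0$ and $\Gamma_+\ne0$.

*Step 1: the Gram drift.* Put

$$D=\widehat V_t+\ell_tI,\qquad \Pi=D^{-1}\widehat V_t,\qquad J=(I+\ell_tD)^{-1}.$$

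These matrices commute, $0\preceq\Pi,J\preceq I$, and $P_{t+1}=DJ$. Let $\Sigma$ and $N$ be evaluated at $P_{t+1}$, so that $D^{-1}\Sigma=JN$. We have

$$\frac{\partial\mathcal H_t}{\partial T_{jb}}=-B^{-1}D^{-1}\big(\mathbf e_jT^{(b)\mathsf T}+T^{(b)}\mathbf e_j^{\mathsf T}\big)D^{-1}.$$

Substitution in (9) gives

$$\mu_t=-B^{-1}A^{-1}\{JN+\operatorname{tr}(JN)I\}D^{-1}T_t,\qquad \mu_tT_t^{\mathsf T}=-A^{-1}\{JN+\operatorname{tr}(JN)I\}\Pi.$$

By Lemma A.3, $\Gamma_t$ is thus a uniformly bounded deterministic function of $(t,\widehat V_t)$. As $t\to\infty$ with $\widehat V_t$ bounded, $J\to I$ uniformly. Hence

$$\Gamma_t=BV-(A^{-1}N\Pi+\Pi N^{\mathsf T}A^{-1})-\tfrac\tau2(A^{-1}\Pi+\Pi A^{-1})+o(1).$$

If $\widehat V_t^{-1}$ is also bounded, then $\Pi\to I$, and Lemma A.3 gives

$$\Gamma_t\to\Gamma.\tag{18}$$

Without that extra bound, let $R\succeq0$ be bounded and commute with $\widehat V_t$. Then $R\Pi=\Pi R$ and $R(I-\Pi)\succeq0$, so Lemma A.3 gives

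$$\operatorname{tr}\{R(\Gamma_t-\Gamma)\}=\operatorname{tr}\{R(I-\Pi)(V+\tau A^{-1})\}+o(1)\ge o(1).\tag{19}$$

*Step 2: limit points.* For $s\in[0,1]$ and $m=\lfloor ns\rfloor$, define

$$Y^n(s)=\frac{S_mS_m^{\mathsf T}}n,\qquad M^n(s)=\frac1n\sum_{t<m}(S_t\xi_{t+1}^{\mathsf T}+\xi_{t+1}S_t^{\mathsf T}),$$

$$\Lambda^n(s)=\int_0^s\Gamma_{\lfloor nr\rfloor}\,dr,\qquad U^n(s)=-\frac{A^{-1}}{\sqrt n}\sum_{t\le m}\psi_t.$$

Then $Y^n(1)=B\widehat V_n$. By Lemma A.5, $Y^n-M^n-\Lambda^n\to0$ uniformly, almost surely. The $\Lambda^n$ are uniformly Lipschitz.

Let $R$ be symmetric. By (13), an increment of $\operatorname{tr}(RM^n)$ has conditional variance $4n^{-1}\operatorname{tr}(RY^nRV)$. It is conditionally uncorrelated with the increment of $U^n$.

Stop when $\|Y^n\|$ first exceeds $K$. Doob's inequality bounds the expected squared supremum of the stopped $M^n$ by $CK$. Thus, for large $K$,

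$$\limsup_n\mathbb P\Big(\sup_s\|Y^n(s)\|>K\Big)\le C/K.$$

In particular, $\widehat V_n$ is bounded in probability.

The stopped increments have fourth moments $O(K^2n^{-2})$. Burkholder's inequality and Kolmogorov's criterion therefore give tightness, with continuous limits. The same moment bounds pass the stopped martingale identities to the limit (Jacod & Shiryaev, 2003, Chapters VI and IX).

Every limit point consequently satisfies $Y=M+\Lambda\succeq0$ and $Y(0)=0$. In the joint filtration, $U$ is Brownian motion with covariance $V$, the process $\Lambda$ is Lipschitz, and $M$ is a continuous local martingale with

$$d\langle M_{ij},M_{kl}\rangle=(Y_{ik}V_{jl}+Y_{il}V_{jk}+Y_{jk}V_{il}+Y_{jl}V_{ik})\,ds,\qquad\langle M,U\rangle=0.\tag{20}$$

Use a Skorokhod representation along the subsequence. For each $s>0$, $\widehat V_{\lfloor ns\rfloor}\to Y(s)/(Bs)$. The bounded functions $s\mapsto\Gamma_{\lfloor ns\rfloor}$ converge weakly in $L^2[0,1]$ to $\dot\Lambda$. By (18),

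$$\dot\Lambda=\Gamma\quad\text{for almost every }s\text{ with }Y(s)\succ0.\tag{21}$$

*Step 3: symmetric polynomials.* For $1\le k\le d$, let $\phi_k(Y)$ be the $k$th elementary symmetric polynomial of the eigenvalues $\lambda_i$ of $Y$. Put $R_k=\nabla\phi_k(Y)$. In an eigenbasis, $R_k$ is diagonal with entries $\phi_{k-1}(\lambda_{-i})$, where the subscript denotes omission. Thus $R_k$ is continuous in $Y$, is positive semidefinite, and commutes with $Y$.

Apply (19) with $R=R_k(Y^n(s))$ and integrate over an arbitrary interval. Weak convergence and Fatou's lemma give

$$\operatorname{tr}(R_k\dot\Lambda)\ge\operatorname{tr}(R_k\Gamma)\quad\text{for almost every }s.\tag{22}$$

In the same basis, the quadratic part of $\phi_k(Y+\Delta)$ is

$$\sum_{i<j}(\Delta_{ii}\Delta_{jj}-\Delta_{ij}^2)\,\phi_{k-2}(\lambda_{-i,-j}),$$

with $\phi_0=1$ and $\phi_{-1}=0$. For $i\ne j$, (20) gives $d\langle M_{ii},M_{jj}\rangle=0$ and $d\langle M_{ij}\rangle=(\lambda_iV_{jj}+\lambda_jV_{ii})\,ds$. Also

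$$\sum_{j\ne i}\lambda_j\phi_{k-2}(\lambda_{-i,-j})=(k-1)\phi_{k-1}(\lambda_{-i}).$$

By Itô's formula, $\phi_k(Y)$ therefore has drift

$$\beta_k=\operatorname{tr}\big[R_k\{\dot\Lambda-(k-1)V\}\big].\tag{23}$$

Its quadratic variation rate is $4\operatorname{tr}(R_kYR_kV)\le C\|R_k\|\phi_k(Y)$, because $\operatorname{tr}(R_kY)=k\phi_k(Y)$. Lemma A.6 now gives

$$\beta_k=0\quad\text{for almost every }s\text{ with }\operatorname{rank}Y(s)<k.\tag{24}$$

*Step 4: the singular times form a null set in case (a).* At rank $k-1$, we have $R_k\neq0$. If $k<d$, then $\Gamma-(k-1)V\succeq V$, so (22) and (23) give $\beta_k>0$. By (24), ranks at most $d-2$ occupy a null set of times.

At rank $d-1$, let $u$ be a unit kernel vector. Then $R_d=\operatorname{adj}Y=\phi_{d-1}(Y)uu^{\mathsf T}$. Equations (22) to (24) force $\Gamma_+u=0$ at almost every such time. For $d=1$, this is impossible.

For $d\ge2$, fix $w\ne0$ in the range of $\Gamma_+$. At the times in question, $u\perp w$, so the continuous semimartingale $y=(\operatorname{adj}Y)w$ vanishes. Let $Y^+$ be the pseudoinverse. Expanding cofactors in an eigenbasis shows that the derivative of $y$ in a symmetric direction $\Delta$ has $u$-component $-\phi_{d-1}(Y)\,u^{\mathsf T}\Delta Y^+w$. By (20), the total quadratic variation rate of $y$ is then at least

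$$\phi_{d-1}(Y)^2\,(u^{\mathsf T}Vu)\,(w^{\mathsf T}Y^+w)>0.$$

By the occupation formula, a continuous semimartingale accumulates no quadratic variation on its zero set (Revuz & Yor, 1999, Chapter VI). So these times also form a null set. By (21), $\dot\Lambda=\Gamma$ almost everywhere.

*Step 5: the limit law.* Put $\Psi(s)=(I+2s\Theta V)^{-1}\Theta$. Then $\Psi\succeq0$ and $\Psi'=-2\Psi V\Psi$. For $z\in\mathbb R^d$, consider

$$\exp\Big\{\mathrm iz^{\mathsf T}U(s)-\tfrac12(1-s)z^{\mathsf T}Vz-\operatorname{tr}[\Psi(1-s)Y(s)]-\int_0^{1-s}\operatorname{tr}[\Gamma\Psi(r)]\,dr\Big\}.$$

By (20) and Itô's formula, this process has zero drift. It is bounded, so it is a martingale. Equating its means at $0$ and $1$ proves (10) for $Y(1)$ and shows that $Y(1)$ is independent of $U(1)$.

The same calculation on $[0,s]$ shows that $Y(s)/s$ has this law for every $s>0$. By Step 4 and Fubini's theorem, the law is carried by positive-definite matrices. All limit points give the same law at time one, and (7) completes the proof of (a).

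*Step 6: degeneracy.* First suppose $\Gamma_+\preceq0$. By (21), (23) and (24), $\beta_d\le0$ almost everywhere. So $\det Y$ is a nonnegative local supermartingale started at zero, and it vanishes identically. This holds at every limit point. Hence $\lambda_{\min}(\widehat V_n)\to0$ in probability.

It remains to prove (11) when $u^{\mathsf T}\Gamma_+u<0$ for some unit vector $u$. Suppose (11) fails, and take any limit point. By the portmanteau theorem, $Y(s)\succ0$ almost surely for each $s>0$. Then (21) gives $\dot\Lambda=\Gamma$ almost everywhere.

Put $Y_\circ=I-uu^{\mathsf T}$, so that $R_d(Y_\circ)=uu^{\mathsf T}$. By (23) and continuity, $\beta_d\le-c<0$ while $Y$ lies in a fixed small ball $\mathcal O$ about $Y_\circ$.

On the open convex cone of positive-definite matrices, $Y$ is a diffusion with smooth coefficients and nonsingular diffusion matrix. Such a diffusion lies in any prescribed nonempty open subset, at any prescribed later time, with positive probability (Stroock & Varadhan, 1972). Since $Y(1/2)\succ0$, the event

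$$\mathcal E_\delta=\{\|Y(3/4)-Y_\circ\|<\delta\}$$

has positive probability for every $\delta>0$.

Let $\varsigma$ be the first exit time from $\mathcal O$ after $3/4$, capped at $1$. The coefficients are bounded on $\mathcal O$. Hence $\mathbb E(\varsigma-3/4\mid\mathcal E_\delta)\ge c'>0$, uniformly in small $\delta$. Optional stopping gives

$$0\le\mathbb E\{\det Y(\varsigma)\mid\mathcal E_\delta\}\le C\delta-cc',$$

which is false for small $\delta$. □

**Proof of Corollaries 3.5 and 3.6.** Put $v=a^{\mathsf T}Va$. For $\Theta=\lambda aa^{\mathsf T}$, the transform (10) equals $(1+2\lambda v)^{-a^{\mathsf T}\Gamma a/(2v)}$. Thus $a^{\mathsf T}Ya\sim v\chi^2_{\nu_a}$, independently of $a^{\mathsf T}U\sim N(0,v)$. This gives the Student limit. Since $\nu_a<B$, the variable $\chi^2_{\nu_a}$ is strictly stochastically smaller than $\chi^2_B$, so the usual interval undercovers.

If $Q=\sigma^2A$, then $B_\star=2d$, $\Gamma=(B-d-1)V$ and $\Gamma_+=(B-2d)V$. Theorem 3.4(b) gives the claim for $B\le2d$.

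For $B\ge2d+1$, (10) becomes $\det(I+2\Theta V)^{-\nu/2}$, which is the Wishart transform. The $F$ limit follows from Hotelling's identity and the continuous mapping theorem, the inverse existing with probability tending to one. Finally, $P_{n+1}-\widehat V_n\to0$ in probability, because $\widehat V_n$ is tight and $\ell_n\to0$. □

**Proof of Theorem 3.7.** Put $\hat v=a^{\mathsf T}\widehat V_ta$. For rule (5), formula (9) gives

$$\mu_t^{(b)}=\frac{2p}B\,\frac{h_t'(\hat v)}{h_t(\hat v)}\,(a^{\mathsf T}T_t^{(b)})\,A^{-1}Na.$$

By Lemma A.3, $a^{\mathsf T}A^{-1}Na=v/2$. Hence

$$a^{\mathsf T}\Gamma_ta=v\Big[B-\frac{2p\,\hat v}{(\hat v+\ell_t)\{1+\ell_t(\hat v+\ell_t)\}}\Big].$$

This is a deterministic function of $(t,\hat v)$ lying between $vB$ and $v(B-2p)$. It converges to $v(B-2p)$ uniformly on compact subsets of $(0,\infty)$.

Step 2 of the proof of Theorem 3.4 therefore applies to the row $a^{\mathsf T}S_t$. Each limit point $y$ of $a^{\mathsf T}Y^na$ satisfies

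$$dy=\beta\,ds+dm,\qquad d\langle m\rangle=4vy\,ds,\qquad \langle m,U\rangle=0,\qquad y(0)=0.$$

Here $\beta$ lies between $vB$ and $v(B-2p)$, and it equals $v(B-2p)$ almost everywhere on $\{y>0\}$. By Lemma A.6, $\beta=0$ almost everywhere on $\{y=0\}$.

If $B>2p$, then $\beta$ is bounded below by a positive constant, so $\{y=0\}$ is a null set. Step 5 in one dimension then gives $y(1)\sim v\chi^2_{B-2p}$, independent of $U(1)$.

If $B\le2p$, then $\beta\le0$ almost everywhere. The nonnegative local supermartingale $y$ starts at zero and therefore vanishes. □
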